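# Composing Point-Exposure Estimators into Estimators of Controlled Direct Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadruply robust estimator of the controlled direct effect nests two doubly robust estimators of a point-exposure mean. We show that such nesting is possible for black-box estimators and arbitrary nuisance classes. We assume a bounded outcome, strong positivity, a fixed number $K$ of stages, and stagewise guarantees that hold in every subpopulation defined by the covariates. If stage $k$ can be solved with mean squared error $O(n^{-\alpha_k})$, where $\alpha_k\le1$, then the g-formula can be estimated with mean squared error $O(n^{-\alpha_1\cdots\alpha_K})$, up to logarithms. This exponent cannot be improved in general. If the stagewise estimators are asymptotically linear, with bounded influence functions and polynomially small remainders, then a composed estimator is $\sqrt n$-consistent, and it is efficient when they are. The upper bounds rest on an emulation result. When every stage is $\sqrt n$-estimable, every bounded statistic of an ideal trial with a binary outcome can be matched from observational data, at twice the mean squared error and a polylogarithmic cost in sample size. The estimators are explicit but take exponential time.

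## 1 Introduction

Estimating a controlled direct effect (CDE) requires two adjustments for confounding, one for the treatment and one for the mediator. Zhou (2020) shows that each adjustment can be made by weighting or by imputation, and that a single estimator covers all four combinations. His quadruply robust estimator is efficient when, at each stage, the product of two nuisance errors is $o(n^{-1/2})$. It belongs to a line of work on time-varying treatments that runs from Bang and Robins (2005) to the $2^K$-robust estimators of Molina et al. (2017), Rotnitzky et al. (2017) and Luedtke et al. (2017). That work relies on the algebra of augmented inverse probability weighting (AIPW), which supplies pseudo-outcomes that one stage can pass to the next.

For a single exposure, AIPW does not mark the limit of what is possible. Higher-order estimators (Robins et al., 2008; Liu et al., 2017) and balancing estimators (Hirshberg and Wager, 2021) attain the $\sqrt n$ rate where the product condition fails. Carrying a point-exposure method to several stages has required a separate argument each time, and it can introduce conditions that couple the stages (see, for example, Zhang et al., 2021). This leaves a basic question. Is quadruple robustness a feature of one estimating equation, or does the ability to solve each stage, by whatever means, imply the ability to solve the whole problem? The difficulty is that a general estimator returns one number rather than a set of pseudo-outcomes. It may also be nonlinear in the outcomes and very sensitive to errors in them.

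This paper answers the question for bounded outcomes, strong positivity and a fixed number of stages, when the stagewise guarantees hold in every covariate subpopulation. The last requirement is automatic for any uniform guarantee that restricts the nuisance functions and leaves the covariate distribution free. We assume no smoothness, sparsity, convexity or entropy bound. There are three main results.

- **Emulation.** A procedure that estimates subpopulation means can stand in for the missing outcomes in any bounded statistic (Proposition 1). At the $\sqrt n$ rate, the cost is a polylogarithmic factor in sample size, and some such factor is necessary (Proposition 2).
- **Rates.** The stagewise exponents multiply, and the product is optimal in general (Proposition 3). So the $\sqrt n$ rate is inherited up to logarithms. In contrast, two stages that each admit the rate $n^{-1/4}$ can combine into a problem with minimax rate $n^{-1/8}$.
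- **Efficiency.** Asymptotic linearity and efficiency are inherited with no logarithmic loss, provided the stagewise influence functions are bounded and the remainders are polynomially small (Proposition 4).

To our knowledge, no earlier result reduces the g-formula to point-exposure estimation at this level of generality. Several of the tools are borrowed. Randomized debiasing is due to McLeish (2011) and Rhee and Glynn (2015). Our replacement of observations one at a time parallels the tensorization of the "less noisy" order between channels (see Makur and Polyanskiy, 2018). Recovering an influence function from an asymptotically linear estimator is an idea of Klaassen (1987). The lower bounds use random signs in the manner of Robins and Ritov (1997) and Robins et al. (2009).

## 2 Notation, Assumptions, and Identification

We observe $n$ independent copies of $O=(L_1,D_1,\ldots,L_K,D_K,Y)\sim P$. The covariates $L_k$ take values in standard Borel spaces, $D_k\in\{0,1\}$ indicates adherence to the intervention at stage $k$, and $Y\in[0,1]$. Write $H_k=(L_1,\ldots,L_k)$ and $R_k=D_1\cdots D_{k-1}$, with $R_1=1$. Define

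$$
\begin{aligned}
\pi_k(h)&=\Pr[D_k=1\mid H_k=h,R_k=1],\\
\mu_K(h)&=\mathbb E[Y\mid H_K=h,R_{K+1}=1],\\
\mu_k(h)&=\mathbb E[\mu_{k+1}(H_{k+1})\mid H_k=h,R_{k+1}=1]\qquad(k<K).
\end{aligned}
$$

The estimand is the g-formula $\psi=\mathbb E[\mu_1(H_1)]$ (Robins, 1986).

For the CDE, take $K=2$, with pretreatment confounders $L_1=X$, posttreatment confounders $L_2=Z$, $D_1=\mathbb I(A=a)$ and $D_2=\mathbb I(M=m)$. Then $(\pi_1,\mu_1,\pi_2,\mu_2)$ are the four nuisance functions $(\pi_a,\nu_y,\pi_m,\mu_y)$ of Zhou (2020). Under consistency and sequential ignorability, $\mu_1(X)=\mathbb E[Y(a,m)\mid X]$ and $\psi=\mathbb E[Y(a,m)]$. The CDE is a difference of two such quantities, so it suffices to treat one.

**Assumption 1.** For a known $\epsilon>0$ and every $k$, we have $\pi_k\ge\epsilon$ and $\epsilon\le\mu_k\le1-\epsilon$.

The bound on $\mu_k$ can be arranged by rescaling a bounded outcome to $[1/4,3/4]$.

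Set $U_{K+1}=Y$ and

$$U_k=\mu_k(H_k)+\frac{D_k}{\pi_k(H_k)}\{U_{k+1}-\mu_k(H_k)\}.$$

The efficient influence function of $\psi$ in the nonparametric model is $\varphi=U_1-\psi$. We write $\mathbb P_s$ for an average over $s$ observations. The constants $c$ and $C$ may change from line to line. They never depend on $n$, on $P$, or on the covariate spaces.

## 3 Point-Exposure Procedures

A *point-exposure law* $Q=(G,\pi,\mu)$ is the law of $(H,D,DB)$, where $H\sim G$ and, given $H$, the variables $D$ and $B$ are independent Bernoulli variables with means $\pi(H)$ and $\mu(H)$. Its target is $\chi(Q)=\int\mu\,dG$. For a measurable set $S$ with $G(S)>0$, the *subpopulation law* is $Q^S=(G(\cdot\mid S),\pi,\mu)$.

Stage $k$ of the longitudinal problem defines $Q_k=(G_k,\pi_k,\mu_k)$, where $G_k$ is the law of $H_k$ given $R_k=1$. In particular, $\psi=\chi(Q_1)$. For $k<K$, the data do not provide a sample from $Q_k$, because no observed outcome has mean $\mu_k$.

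A *procedure* is a sequence $T=(T_s)_{s\ge1}$, where $T_s$ is a symmetric measurable function of $s$ point-exposure observations with values in $[0,1]$. Fix $\Lambda\ge1$ and $\alpha,\eta\in(0,1]$. We consider two guarantees for $T$ at a law $Q$.

**Condition R($\alpha$).** For every subpopulation $S$ and every $s\le n$,

$$\mathbb E_{Q^S}\{T_s-\chi(Q^S)\}^2\le\Lambda s^{-\alpha}.$$

**Condition L($\eta$).** For every subpopulation $S$ there is a function $\phi^S$, with $|\phi^S|\le\Lambda$ and $Q^S$-mean $\chi(Q^S)$, such that for every $s\le n$,

$$\mathbb E_{Q^S}(T_s-\mathbb P_s\phi^S)^2\le\Lambda s^{-1-\eta}.$$

We call $T$ *efficient at* $Q$ if Condition L holds with $\phi^S=\mu+D(B-\mu)/\pi$ for every $S$.

Condition L implies R(1), with a larger constant. Passing to a subpopulation leaves $(\pi,\mu)$ unchanged. Hence, if a model is specified by any class of pairs $(\pi,\mu)$ with $G$ unrestricted, R($\alpha$) is just a uniform risk bound over that model. Guarantees that need a lower bound on the covariate density are not covered.

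From now on we are given one procedure $T^{(k)}$ for each stage. Our constructions use only these procedures and the constants in the conditions.

## 4 Emulating Complete-Data Statistics

Given $O$, let $B_k$ be a Bernoulli variable with mean $\mu_k(H_k)$, and put

$$W_k=(H_k,D_1,\ldots,D_k,R_{k+1}B_k)\quad(1\le k\le K),\qquad W_0=(H_1,B_1).$$

Thus $W_k$ is what we would see if all stages after $k$ were enforced by intervention and a binary outcome were recorded. Note that $W_1\sim Q_1$. In the CDE problem with binary $Y$, $W_0$ has the law of $(X,Y(a,m))$. It is an observation from one arm of a trial that assigns both the treatment and the mediator.

Let $r_\alpha(s)=s^\alpha$ for $\alpha<1$, and let $r_1(s)=s/\log^3(2s)$.

**Proposition 1.** *There is a constant $c>0$, depending only on $K$, $\epsilon$ and $\alpha_1,\ldots,\alpha_K$, with the following property. Define $n_K=n$ and $n_{j-1}=\lfloor c\Lambda^{-1}r_{\alpha_j}(n_j)\rfloor$, and fix $k\in\{0,\ldots,K\}$ with $n_k\ge1$. From any bounded measurable statistic $F$ of $n_k$ independent copies of $W_k$, one can construct a statistic $\tilde F$ of $O_1,\ldots,O_n$ such that*

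$$\mathbb E_P(\tilde F-t)^2\le2\,\mathbb E_P(F-t)^2\qquad\text{for all }t\in\mathbb R.\tag{1}$$

*This holds at every $P$ for which Assumption 1 holds and $T^{(j)}$ satisfies* R($\alpha_j$) *at $Q_j$ for all $j>k$. If $F$ depends measurably on a further argument, so does $\tilde F$.*

The proof removes one stage at a time, in three steps. First, applying $T^{(j)}$ on the level sets of a function gives an estimator of that function's complete-data mean. Second, randomizing the sample size makes this estimator unbiased, with variance no larger than that of one complete observation. Third, we view $F$ as a function of its first observation and replace that observation by the unbiased estimator, then do the same with the second, and so on. No replacement increases the mean squared error. Missing outcomes are never imputed from a fitted model, so $F$ needs no stability property.

Inequality (1) holds at each law and for each target, so $\tilde F$ inherits any adaptivity of $F$ under squared error. For a function-valued estimator, we can apply (1) at each point and integrate. For two trial arms, we can apply it twice on separate halves of the data, at the cost of a factor of four.

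Suppose, for example, that the outcome is binary and that both stages of the CDE problem satisfy R(1) for both arms. Then the conditional CDE given $X$, the variance of that conditional effect, and the value of the best treatment rule can each be estimated as well as in a trial with a constant multiple of $n/\log^6n$ units per arm.

For $K=1$ there is also a converse, obtained by taking $F$ to be the sample mean. Over any class with unrestricted $G$, and up to logarithms, *the mean is $\sqrt n$-estimable if and only if every bounded trial statistic can be emulated with no loss of sample size.* The logarithms cannot all be removed.

**Proposition 2.** *Let $K=1$. There are a class $\mathcal C$ of pairs $(\pi,\mu)$ and a procedure that satisfies* R(1)*, with one $\Lambda$ for all $n$, at every law with $(\pi,\mu)\in\mathcal C$. Over these laws, no construction can achieve (1) for all bounded statistics of $n_0$ copies of $W_0$ if $n_0\sqrt{\log n}/n\to\infty$.*

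## 5 Rates of Convergence

Let $\hat\psi$ be the emulation of $T^{(1)}_{n_1}$ given by Proposition 1 with $k=1$. If $n$ is too small for that proposition to apply, set $\hat\psi=1/2$.

**Proposition 3.** *Let $\alpha_1,\ldots,\alpha_K\in(0,1]$, and let $\kappa$ be the number of $k\ge2$ with $\alpha_k=1$.*

1. *If Assumption 1 holds and $T^{(k)}$ satisfies* R($\alpha_k$) *at $Q_k$ for every $k$, then*
$$\mathbb E_P(\hat\psi-\psi)^2\le Cn^{-\alpha_1\cdots\alpha_K}\log^{3\kappa}(2n),$$
*where $C$ depends only on $K$, $\epsilon$, $\Lambda$ and the exponents.*

2. *There are classes $\mathcal C_1,\ldots,\mathcal C_K$, not depending on $n$, with two properties. Each $\mathcal C_k$ satisfies Assumption 1 and admits a procedure satisfying* R($\alpha_k$) *for every covariate distribution. Yet every estimator of $\psi$ has worst-case mean squared error at least $cn^{-\alpha_1\cdots\alpha_K}$ over the laws with $(\pi_k,\mu_k)\in\mathcal C_k$ for all $k$.*

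The two bounds agree up to constants when $\alpha_2,\ldots,\alpha_K<1$, and up to logarithms otherwise. In the example behind part 2, the potential outcome mean under the other treatment level is known, so the lower bound also applies to the CDE.

If at most one stage is slower than $\sqrt n$, the whole problem is no harder than that stage, up to logarithms. The additive remainder of the quadruply robust estimator might suggest that this is always so. Part 2 shows that it can fail once two stages are slow. The later stage can hide a small shift in $\mu_1$, and the earlier stage can amplify it. Particular classes may allow faster rates, but no better exponent follows from the stagewise rates alone.

## 6 Asymptotically Linear and Efficient Estimators

The logarithmic loss disappears when the stagewise procedures are asymptotically linear. The idea is to emulate only their remainders, which are small enough to absorb it.

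**Proposition 4.** *Suppose Assumption 1 holds and $T^{(k)}$ satisfies* L($\eta$) *at $Q_k$ for every $k$. For all large $n$ there are an estimator $\hat\psi^{\mathrm{al}}$ and a function $\hat f$ of $O$ with the following properties. The function $\hat f$ is bounded by $C$ and is computed from the first $n-n'=o(n)$ observations, and $\mathbb P_{n'}$ averages over the remaining $n'$.*

1. *We have*
$$\mathbb E_P\big\{\hat\psi^{\mathrm{al}}-\psi-(\mathbb P_{n'}-P)\hat f\big\}^2\le Cn^{-1-\eta/10}.$$
*In particular, $\mathbb E_P(\hat\psi^{\mathrm{al}}-\psi)^2\le C/n$.*

2. *If each $T^{(k)}$ is also efficient at $Q_k$, then the same estimator satisfies*
$$\mathbb E_P\big(\hat\psi^{\mathrm{al}}-\psi-\mathbb P_n\varphi\big)^2\le Cn^{-1-\eta/10}.$$

*The constant $C$ and the threshold for $n$ depend only on $K$, $\epsilon$, $\Lambda$ and $\eta$.*

The estimator has the form

$$\hat\psi^{\mathrm{al}}=\mathbb P_{n'}\hat f+\hat\tau_1+\cdots+\hat\tau_K.\tag{2}$$

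In the efficient case, $\hat f$ estimates the summand $U_1$ of the quadruply robust estimator, up to an additive constant. The term $\hat\tau_k$ uses $T^{(k)}$ to remove the bias arising at stage $k$.

Given the first $n-n'$ observations, the leading term in part 1 is an average of bounded independent variables. Wald intervals based on the sample variance of $\hat f$ are therefore asymptotically valid whenever the variance of $\hat f$ stays away from zero. Expansions for the CDE follow by subtraction.

Proposition 4 is a general form of multiple robustness with local efficiency. If $T^{(k)}$ satisfies Condition L on a union of $J_k$ submodels, then $\hat\psi^{\mathrm{al}}$ is $\sqrt n$-consistent under all $J_1\cdots J_K$ combinations. The stages may use unrelated methods, and no condition links one stage to another. Quadruple robustness is the pattern $J_1=J_2=2$. Because our conditions are uniform over subpopulations, the result complements the pointwise statements in Zhou (2020) rather than containing them.

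## 7 An Illustration

Suppose the treatment stage has fixed working functions for $\pi_1$ and $\mu_1$ that obey the bounds of Assumption 1. One of them is correct, and the other nuisance function is arbitrary. The AIPW estimator, truncated to $[0,1]$, then satisfies Condition L. Its only remainder is the truncation error, which is exponentially small by Hoeffding's inequality.

At the mediator stage, suppose $\pi_2$ and $\mu_2$ are functions of a known real score of $(X,Z)$, with uniformly bounded $p$-variation for some $2<p<4$. This class contains a Hölder ball of order $1/p$. Neither function can therefore be estimated uniformly faster than $n^{-1/(2+p)}$ (Stone, 1982), and the product condition cannot hold uniformly. Even so, stratifying on the score satisfies Condition L and is efficient (Appendix E). This agrees with the point-exposure threshold of Robins et al. (2009).

Proposition 4 joins these two unrelated arguments into a $\sqrt n$-consistent estimator of $\mathbb E[Y(a,m)]$, which is efficient when both treatment-stage working functions are correct. No analysis of how the two stages interact is needed.

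Our results concern statistical possibility. The construction evaluates $F$ on exponentially many completed data sets, and we do not know whether a polynomial-time version exists. We also do not know the best power of the logarithm in Proposition 1, or whether Proposition 3 needs a logarithm at all.

## Appendix A. Proof of Proposition 1

Fix a stage $j$ and drop its index. Put $V=(H,D_1,\ldots,D_{j-1})$, so that

$$W=W_j=(V,D,RDB).$$

Let $W^\circ=(V,RB)$ be the version in which the outcome is seen whenever $R=1$. We first show that copies of $W$ can replace copies of $W^\circ$.

### A.1 Estimating a complete-data mean

Any bounded measurable function $w$ of $W^\circ$ can be written as

$$w(W^\circ)=w_0(V)+R\,g(H)B.\tag{3}$$

Here $w_0(v)=w(v,0)$, and $g(h)=w(v,1)-w(v,0)$ at $v=(h,1,\ldots,1)$. Consequently,

$$\mathbb Ew=\mathbb Ew_0+\mathbb E[R\,g(H)\mu(H)].$$

Given $s$ copies of $W$ and a set $S$, let $N_S$ count the units with $R=1$ and $H\in S$. Apply $T_{N_S}$ to the triples $(H,D,DB)$ of those units and set $\ell_s(S)=(N_S/s)T_{N_S}$. This is taken to be zero if $N_S=0$. Define

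$$\ell_s(w)=\mathbb P_sw_0+\int_0^\infty\big[\ell_s(\{g>u\})-\ell_s(\{g<-u\})\big]\,du.\tag{4}$$

The integrand is a step function. Thus $\ell_s(w)$ is a symmetric measurable function of the data and of the values of $w$ at no more than $2s$ points. It satisfies $|\ell_s(w)|\le3\|w\|_\infty$.

**Lemma 1.** *Under Assumption 1 and* R($\alpha$)*, for every $s\le n$,*

$$\mathbb E\{\ell_s(w)-\mathbb Ew\}^2\le\rho(s)\operatorname{Var}w(W^\circ),$$

*where $\rho(s)=C\Lambda s^{-\alpha}$ if $\alpha<1$, and $\rho(s)=C\Lambda\log(2s)/s$ if $\alpha=1$. The constant $C$ depends only on $\epsilon$ and $\alpha$.*

*Proof.* Let $p=\Pr[R=1,H\in S]$ and $\theta(S)=\mathbb E[R\,\mathbb I(H\in S)\mu(H)]$. If $p=0$, both $\ell_s(S)$ and $\theta(S)$ vanish. Otherwise $\theta(S)=p\chi(Q^S)$, and given $N_S$ the selected triples are independent draws from $Q^S$. Hence

$$\mathbb E\{\ell_s(S)-\theta(S)\}^2\le2\Lambda s^{-2}\,\mathbb EN_S^{2-\alpha}+2p/s.$$

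By Hölder's inequality,

$$\mathbb EN_S^{2-\alpha}\le(\mathbb EN_S)^\alpha(\mathbb EN_S^2)^{1-\alpha}\le sp+(sp)^{2-\alpha}.$$

It follows that

$$\|\ell_s(S)-\theta(S)\|_2\le2\sqrt\Lambda\,\big(\sqrt{p/s}+p^{1-\alpha/2}s^{-\alpha/2}\big).\tag{5}$$

Put $\sigma^2=\mathbb E[Rg(H)^2]$. If $\sigma=0$, the integral in (4) and its target vanish, so assume $\sigma>0$. We treat the positive part of $g$, as the negative part is identical. Let $p_u=\Pr[R=1,g(H)>u]$. Then $p_u\le\sigma^2/u^2$ and $\int_0^\infty up_u\,du\le\sigma^2$. With $u_*=\sigma\sqrt s$, the Cauchy–Schwarz inequality gives

$$\int_0^{u_*}\sqrt{p_u}\,du\le\sigma+\Big(\int_\sigma^{u_*}\frac{du}u\Big)^{1/2}\Big(\int_0^\infty up_u\,du\Big)^{1/2}\le\sigma(1+\sqrt{\log s}).$$

If $\alpha<1$, we also have

$$\int_0^\infty p_u^{1-\alpha/2}\,du\le\sigma\Big(1+\frac1{1-\alpha}\Big).$$

By (5) and Minkowski's inequality, the range $u\le u_*$ contributes at most $\sqrt{\rho(s)}\,\sigma$ to the $L_2$ error, for a suitable $C$.

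Over $u>u_*$, the integral of $\ell_s(\{g>u\})$ lies between $0$ and $\mathbb P_s[R(g-u_*)_+]$. The integral of $\theta(\{g>u\})$ lies between $0$ and the mean of that average. The average has mean at most $\sigma^2/u_*=\sigma/\sqrt s$ and standard deviation at most $\sigma/\sqrt s$. This range therefore contributes at most $3\sigma/\sqrt s$.

Finally, $\operatorname{Var}w\ge\mathbb E[Rg^2\mu(1-\mu)]\ge\epsilon^2\sigma^2$ and $\operatorname{sd}(w_0)\le\operatorname{sd}(w)+\sigma$. So both $\sigma$ and $\operatorname{sd}(w_0)$ are bounded by a constant times $\operatorname{sd}(w)$. Adding the error of $\mathbb P_sw_0$ and enlarging $C$ completes the proof. ∎

### A.2 Replacing the observations

**Lemma 2.** *Assume the hypotheses of Lemma 1. Let $\delta\in(0,1)$, $N\le n$ and $1\le q\le c\delta\Lambda^{-1}r_\alpha(N)$, where $c>0$ is a small constant depending only on $\epsilon$ and $\alpha$. Every bounded statistic $F$ of $q$ copies of $W^\circ$ has a bounded counterpart $F'$, based on $N$ copies of $W$ and not depending on $P$, such that*

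$$\mathbb E(F'-t)^2\le(1-\delta)^{-1}\,\mathbb E(F-t)^2\qquad\text{for all }t.$$

*Proof.* **Step 1: an unbiased estimator.** Let $J=\lfloor\log_2N\rfloor$. A *batch of level* $l$ consists of $2^l$ copies of $W$. For a batch of the corresponding level, define

$$
\begin{aligned}
\Delta_0(w)&=\ell_1(w),\\
\Delta_l(w)&=\ell_{2^l}(w)-\ell_{2^{l-1}}(w)\qquad(1\le l\le J),\\
\Delta_{J+1}(w)&=\mathbb E_Pw-\ell_{2^J}(w).
\end{aligned}
$$

In each difference, the second term uses the first half of the batch. Only $\Delta_{J+1}$ involves $P$, and it will be eliminated in Step 3.

The means of the $\Delta_l(w)$ sum to $\mathbb Ew$. Put $v_0=\rho(1)$ and $v_l=4\rho(2^{l-1})$ for $l\ge1$. Since $\rho$ is nonincreasing along powers of two, Lemma 1 gives

$$\operatorname{Var}\Delta_0(w)\le v_0\operatorname{Var}w,\qquad \mathbb E\Delta_l(w)^2\le v_l\operatorname{Var}w\quad(l\ge1).$$

Set

$$\Sigma=\sum_{l=0}^{J+1}\sqrt{2^lv_l},\qquad\lambda_l=\Sigma\sqrt{2^{-l}v_l}.$$

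Then $\sum_lv_l/\lambda_l=1$ and $\sum_l2^l\lambda_l=\Sigma^2$.

A *block* consists of $\lceil\lambda_0\rceil$ batches of level $0$ and a Poisson($\lambda_l$) number of batches of each level $l=1,\ldots,J+1$. All counts and batches are independent. For a block $\mathcal B$, put

$$\mathcal U(w;\mathcal B)=\frac1{\lceil\lambda_0\rceil}\sum_{\text{level }0}\Delta_0(w)+\sum_{l=1}^{J+1}\frac1{\lambda_l}\sum_{\text{level }l}\Delta_l(w).$$

The formulas for the mean and variance of a compound Poisson sum give, for every bounded $w$,

$$\mathbb E\,\mathcal U(w;\mathcal B)=\mathbb Ew(W^\circ),\qquad\operatorname{Var}\mathcal U(w;\mathcal B)\le\operatorname{Var}w(W^\circ).\tag{6}$$

The expected number of observations in a block is at most $\Sigma^2+1$. Summing the series for $\Sigma$ bounds this by $C\Lambda N^{1-\alpha}$ if $\alpha<1$, and by $C\Lambda\log^3(2N)$ if $\alpha=1$. In both cases the bound is $C\Lambda N/r_\alpha(N)$.

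**Step 2: substitution.** Take independent blocks $\mathcal B_1,\ldots,\mathcal B_q$ and independent copies $W_1^\circ,\ldots,W_q^\circ$ of $W^\circ$. Starting from $F_0=F$, define

$$F_i(\mathcal B_1,\ldots,\mathcal B_i,x_{i+1},\ldots,x_q)=\mathcal U\big(F_{i-1}(\mathcal B_1,\ldots,\mathcal B_{i-1},\,\cdot\,,x_{i+1},\ldots,x_q);\,\mathcal B_i\big).$$

By induction, $F_i$ is jointly measurable and has a bound that depends only on the batch counts. Evaluate each remaining argument $x_h$ at $W_h^\circ$, and condition on every argument but the $i$th. The function to which $\mathcal U$ is applied is then fixed and independent of $\mathcal B_i$. By (6), $F_i$ has the same conditional mean as $F_{i-1}$ and no larger conditional variance. Hence

$$\mathbb E(F_q-t)^2\le\cdots\le\mathbb E(F_0-t)^2.$$

**Step 3: enforcing the sample size.** Let $\mathcal G$ be the event that the $q$ blocks contain at most $N$ observations in total. Markov's inequality gives $\Pr(\mathcal G)\ge1-\delta$ if $c$ is small. The event $\mathcal G$ depends only on the counts. Since $2^{J+1}>N$, it excludes every batch of level $J+1$. So on $\mathcal G$, the statistic $F_q$ does not involve $P$.

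For each of the finitely many count configurations in $\mathcal G$, fill the batches from the $N$ observations in a fixed order and compute $F_q$. Let $F'$ be the average of the results, weighted by the probabilities of the configurations given $\mathcal G$. Then $F'$ is bounded, and Jensen's inequality gives

$$\mathbb E(F'-t)^2\le\mathbb E[(F_q-t)^2\mid\mathcal G]\le(1-\delta)^{-1}\mathbb E(F-t)^2.\qquad∎$$

### A.3 Chaining the stages

Restore the stage index. For $j\ge2$, the variable $B_j$ is Bernoulli with mean $\mu_{j-1}(H_{j-1})$ given $H_{j-1}$ and $R_j=1$. Deleting $L_j$ from $W_j^\circ$ therefore leaves a copy of $W_{j-1}$. Also $W_1^\circ=W_0$. So any statistic of $n_{j-1}$ copies of $W_{j-1}$ is a statistic of that many copies of $W_j^\circ$.

Apply Lemma 2 with $\delta=1/(2K)$ for $j=k+1,\ldots,K$ in turn. The result is a statistic of $n$ copies of $W_K$, and the total loss is at most $(1-\delta)^{-K}\le2$.

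A copy of $W_K$ is obtained from $O$ by drawing a Bernoulli($Y$) outcome. Averaging over these draws gives $\tilde F$ and does not increase the risk. Every step uses finitely many evaluations of the preceding statistic, so measurability in a further argument is preserved. ∎

## Appendix B. Proof of Proposition 2

Let $H$ take values in $\mathbb N$. Let $\mathcal C$ contain all pairs with $1/4\le\pi\le3/4$ and $|\mu(h)-1/2|\le1/(4\sqrt h)$.

**Condition R(1).** Let $N_h$ count the units with $H=h$. Let $\bar B_h$ be the mean outcome of those among them with $D=1$, or $1/2$ if there are none. Take $T_s=s^{-1}\sum_hN_h\bar B_h$.

Given the covariates, the $\bar B_h$ are independent. Each has variance at most $2/N_h$ and absolute bias at most $(3/4)^{N_h}/(4\sqrt h)$. At most $s$ values of $h$ occur, and $N(3/4)^N\le2$ for all $N$. Thus $T_s-\mathbb P_s\mu$ has conditional variance at most $2/s$, and its conditional mean is at most

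$$s^{-1}\sum_{h\le s}\frac1{2\sqrt h}\le s^{-1/2}$$

in absolute value. This proves R(1) for every $G$.

**Two mixtures.** Let $G$ be uniform on $\{1,\ldots,d\}$, with $d=\lceil C_1n\sqrt{\log n}\rceil$. Put $b_h=1/(12\sqrt h)$ and $\beta=\sum_{h\le d}b_h^2\asymp\log n$. For $v\in\{-1,1\}$ and independent fair signs $\zeta_h$, set

$$\pi(h)=\tfrac12+\tfrac14\zeta_h,\qquad\mu(h)=\tfrac12+vb_h(1-2\zeta_h).$$

These pairs belong to $\mathcal C$. The observed outcome is $Y=DB$.

Let $F$ be the sign of $\sum_{i\le n_0}b_{H_i}(B_i-1/2)$. Each summand has mean $vd^{-1}\sum_hb_h^2(1-2\zeta_h)$ and second moment $\beta/(4d)$. The sum $\sum_hb_h^2\zeta_h$ has bounded variance. So with probability tending to one, $v$ times the mean is at least $\beta/(2d)$. On that event, Chebyshev's inequality gives

$$\Pr[F\ne v]\le d/(n_0\beta)\to0.$$

If (1) held with $t=v$, the observed data would determine $v$ with average error probability tending to zero.

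To rule this out, take an observed sample of Poisson($2n$) size, which contains at least $n$ units with probability tending to one. The cells $h$ are independent under each mixture. After averaging over $\zeta_h$, a single unit in cell $h$ has $\Pr[D=1]=1/2$ and $\Pr[DB=1]=1/4$, for either $v$. So a cell with at most one unit has the same law under both mixtures.

For a cell with $N_h$ units, convexity and subadditivity bound the squared Hellinger distance by $CN_hb_h^2$. The total squared Hellinger distance is therefore at most

$$C\sum_hb_h^2\,\mathbb E[N_h\mathbb I(N_h\ge2)]\le C(2n/d)^2\beta\le C/C_1^2$$

for large $n$. If $C_1$ is large, the total variation distance is at most $1/2$, which is a contradiction. ∎

## Appendix C. Proof of Proposition 3

**Part 1.** Since $W_1\sim Q_1$ and $\chi(Q_1)=\psi$, Proposition 1 gives $\mathbb E(\hat\psi-\psi)^2\le2\Lambda n_1^{-\alpha_1}$. For large $n$,

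$$n_1\ge c\,n^{\alpha_2\cdots\alpha_K}/\log^{3\kappa}(2n).$$

The remaining values of $n$ are absorbed into $C$.

**Part 2: the classes.** Let $L_k=(\xi_k,I_k)\in\{-1,1\}\times\mathbb N$, and put $\bar\xi_k=K^{-1}\sum_{j\le k}\xi_j$. The class $\mathcal C_k$ consists of the pairs

$$\pi=\frac{1+\sigma\zeta(I_k)}2,\qquad\mu=\frac14+\frac18\Big\{\bar\xi_k+\frac{1+\gamma}{1+\sigma\zeta(I_k)}\Big\},\tag{7}$$

where $0\le\sigma\le1/2$, $\gamma=\sigma^{2/\alpha_k}$, and $\zeta:\mathbb N\to\{-1,1\}$ is arbitrary. Assumption 1 holds with $\epsilon=1/5$.

We have $1/(1+\sigma\zeta)=2(1-\pi)/(1-\sigma^2)$. So for every covariate distribution,

$$\mathbb E[D(8B-2-\bar\xi_k)]=\frac{1+\gamma}2,\qquad\chi=\frac14+\frac18\Big\{\mathbb E\bar\xi_k+\frac{2(1+\gamma)(1-\mathbb ED)}{1-\gamma^{\alpha_k}}\Big\}.$$

Estimate the three expectations by sample means, restrict $\hat\gamma$ to $[0,4^{-1/\alpha_k}]$, substitute, and truncate to $[0,1]$. Because $|\hat\gamma^{\alpha_k}-\gamma^{\alpha_k}|\le|\hat\gamma-\gamma|^{\alpha_k}$, this procedure satisfies R($\alpha_k$).

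**Part 2: the alternatives.** Set $\gamma_K=c_0n^{-1/2}$ and define, backward in $k$,

$$\sigma_k^2=\gamma_k^{\alpha_k},\qquad1+\gamma_{k-1}=\frac{1+\gamma_k}{1-\sigma_k^2}.\tag{8}$$

Then $\gamma_{k-1}\ge\gamma_k^{\alpha_k}$, so $\gamma_0^2\ge c_0^2n^{-\alpha_1\cdots\alpha_K}$. If $c_0$ is small, then $\sigma_k\le1/(4K)$ for every $k$ and every $n$.

Let $d=8Kn^2$. For $k\le K$ and $i\le d$, draw independent fair signs $\zeta_k(2i)$, and set $\zeta_k(2i-1)=-\zeta_k(2i)$. Given these signs, generate a unit as follows, writing $\zeta_k$ for $\zeta_k(I_k)$.

- The labels $I_k$ are uniform on $\{1,\ldots,2d\}$, independent of the past and of $\xi_k$. The sign $\xi_1$ is fair.
- On $R_k=1$, the indicator $D_k$ has the probability $\pi_k$ given by (7) with parameters $(\sigma_k,\zeta_k)$.
- On $R_{k+1}=1$ with $k<K$, the sign $\xi_{k+1}$ has conditional mean $-K(1+\gamma_k)\sigma_k\zeta_k/(1+\sigma_k\zeta_k)$. This lies in $(-1,1)$.
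- On $R_{K+1}=1$, the outcome $Y$ is Bernoulli with the mean $\mu_K$ given by (7).
- After the first $D_k=0$, all later signs, indicators and $Y$ are fair coins.

Each $\zeta_k$ is balanced over the labels, so $\mathbb E[1/(1+\sigma_k\zeta_k)]=1/(1-\sigma_k^2)$. Suppose $\mu_{k+1}$ has the form (7). Then (8) gives

$$\mu_k=\frac14+\frac18\Big\{\bar\xi_k-\frac{(1+\gamma_k)\sigma_k\zeta_k}{1+\sigma_k\zeta_k}+1+\gamma_k\Big\},$$

which again has the form (7). So every such law belongs to the model, and $\psi=(3+\gamma_0)/8$ whatever the signs. The null law $P_0$, obtained by setting all $\sigma_k=\gamma_k=0$, has $\psi=3/8$.

**Part 2: the distance.** With probability at least $15/16$, no two units have labels in the same pair $\{2i-1,2i\}$ at the same stage. Given such labels, the signs attached to different units and stages are independent. Each sign enters only one factor of the likelihood, so the factors can be averaged separately.

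For $k<K$, given the past and $R_k=1$, and for $x=\pm1$,

$$
\begin{aligned}
\Pr[D_k=1,\xi_{k+1}=x]&=\tfrac14\{1+\sigma_k\zeta_k-xK(1+\gamma_k)\sigma_k\zeta_k\},\\
\Pr[D_k=0,\xi_{k+1}=x]&=\tfrac14(1-\sigma_k\zeta_k).
\end{aligned}
$$

Both average to their null value $1/4$. At the last stage,

$$\Pr[D_K=1,Y=1]=\pi_K\big(\tfrac14+\tfrac18\bar\xi_K\big)+\tfrac1{16}(1+\gamma_K).$$

Since $\pi_K$ averages to $1/2$, the averaged probabilities of $(D_K,Y)$ differ from their null values by at most $\gamma_K/16$. Those null values are at least $1/8$. So the squared Hellinger distance per unit is at most $C\gamma_K^2$.

The total variation distance between $P_0^n$ and the mixture is therefore at most $1/16+Cc_0$, which is at most $1/2$ for small $c_0$. By Le Cam's two-point argument, every estimator has worst-case mean squared error at least $c\gamma_0^2$. ∎

## Appendix D. Proof of Proposition 4

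Set aside $2K$ folds, each of size $n^*=\lfloor n^{1-\eta/10}\rfloor$, and let $n'=n-2Kn^*$. Condition L implies R(1). So by Proposition 1, one fold can emulate any bounded statistic of

$$q=\lfloor cn^*/\log^{3K}n\rfloor$$

copies of any $W_k$. Since $(1-\eta/10)(1+\eta/4)\ge1+\eta/8$, we have

$$q^{-\eta/4}\le Cn^{-\eta/10},\qquad q^{-1-\eta/4}\le Cn^{-1-\eta/10}.\tag{9}$$

We construct bounded functions $f_k$ of $W_k$, each taking finitely many values, starting from $f_0(W_0)=B_1$. The function $f_k$ depends on folds $1,\ldots,k$. The notation $\mathbb Ef_k$ means the integral over a fresh copy of $W_k$, with $f_k$ held fixed. In Steps 1–3 we condition on folds $1,\ldots,k-1$ and regard $f_{k-1}$ as a function of $W_k^\circ$.

**Step 1: an expansion.** For a set $S$ of positive probability,

$$\ell_s(S)=\mathbb P_s[R_k\mathbb I(H_k\in S)\phi^S]+\frac{N_S}s\big(T^{(k)}_{N_S}-\mathbb P_{N_S}\phi^S\big).$$

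The last term vanishes if $N_S=0$, and Condition L bounds its second moment by $\Lambda s^{-1-\eta}$. Insert this into (4), where only finitely many level sets occur and $u$ has a bounded range. For every $s\le n$ we obtain

$$\ell_s(f_{k-1})=\mathbb Ef_{k-1}+\mathbb P_s\Phi_k+e_s,\qquad\mathbb Ee_s^2\le Cs^{-1-\eta}.\tag{10}$$

Here $\Phi_k$ is a mean-zero function of $W_k$ that does not depend on $s$. If $|f_{k-1}|\le b_{k-1}$, then $|\Phi_k|\le b_k:=\lceil2b_{k-1}(1+\Lambda)\rceil$.

**Step 2: estimating $\Phi_k$.** Put $s=\lfloor q^{1/4}\rfloor$ and $r=\lfloor q/s\rfloor$. Arrange $rs$ copies of $W_k$ in $r$ batches of size $s$. Let $\ell^{(i)}$ be $\ell_s(f_{k-1})$ computed on batch $i$. Let $\ell^{(i)}(x)$ be the same quantity with the first observation replaced by $x$. Define

$$\hat\Phi(x)=\frac sr\sum_{i=1}^r\{\ell^{(i)}(x)-\ell^{(i)}\}.$$

Its variance is at most $Cs^2/r$. By (10), its mean is $\Phi_k(x)+s\,\bar e(x)$, where $\bar e(x)$ is the conditional mean of $e_s-\mathbb Ee_s$ given that the first observation equals $x$.

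By symmetry, evaluating $\bar e$ at the $s$ observations gives the projections of $e_s$ onto $s$ mutually orthogonal subspaces. Bessel's inequality then gives $\|\bar e\|_2^2\le\mathbb Ee_s^2/s$. Therefore

$$\mathbb E\|\hat\Phi-\Phi_k\|_2^2\le C(s^{-\eta}+s^2/r)\le Cq^{-\eta/4},$$

where the norm is taken under the law of $W_k$.

For each $x$, emulate $\hat\Phi(x)$ on fold $k$. Truncate the result to $[-b_k,b_k]$ and round it to a multiple of $1/n$. This defines $f_k$. Applying (1) with $t=\Phi_k(x)$ and integrating over $x$ yields

$$\mathbb E\|f_k-\Phi_k\|_2^2\le Cq^{-\eta/4}.\tag{11}$$

**Step 3: the correction.** Now condition on fold $k$ as well, and put $\tau_k=\mathbb Ef_{k-1}-\mathbb Ef_k$. On $q$ copies of $W_k$, equation (10) gives

$$\ell_q(f_{k-1})-\mathbb P_qf_k-\tau_k=(\mathbb P_q-\mathbb E)(\Phi_k-f_k)+e_q.$$

Let $\hat\tau_k$ be the emulation of $\ell_q(f_{k-1})-\mathbb P_qf_k$ on fold $K+k$. By (1), its conditional mean squared error for $\tau_k$ is at most

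$$C\|f_k-\Phi_k\|_2^2/q+Cq^{-1-\eta}.$$

Averaging over fold $k$ and using (9) and (11), we get

$$\mathbb E(\hat\tau_k-\tau_k)^2\le Cn^{-1-\eta/10}.\tag{12}$$

**Step 4: assembly.** As in (3), any function of $W_k$ has the form $f=w_0+R_{k+1}gB_k$. Define the function of $O$

$$f^\dagger=w_0+R_{k+1}g\,U_{k+1}.$$

For $k=0$ this convention gives $f_0^\dagger=U_1$. For $k=K$ we have $U_{K+1}=Y$, so $\hat f:=f_K^\dagger$ is computable from the data and $P\hat f=\mathbb Ef_K$.

The $\tau_k$ telescope, so

$$\psi=\mathbb Ef_0=P\hat f+\tau_1+\cdots+\tau_K.$$

With $\hat\psi^{\mathrm{al}}$ defined by (2), part 1 follows from (12).

**Step 5: efficiency.** Suppose every $T^{(k)}$ is efficient at $Q_k$, and let $(w_0,g)$ be the components of $f_{k-1}$. Then the integral in (4) gives

$$\Phi_k=w_0+R_kg\Big\{\mu_k+\frac{D_k}{\pi_k}(B_k-\mu_k)\Big\}-\mathbb Ef_{k-1}.$$

Replacing $B_k$ by $U_{k+1}$ turns the expression in braces into $U_k$. Hence $\Phi_k^\dagger=f_{k-1}^\dagger-\mathbb Ef_{k-1}$.

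The map $f\mapsto f^\dagger$ is linear. It satisfies $\|f^\dagger\|_2\le C\|f\|_2$, because $U_{k+1}$ is bounded and $\|R_{k+1}g\|_2\le\|f\|_2/\epsilon$, as in Lemma 1. Consequently,

$$\operatorname{sd}_P(f_k^\dagger-f_{k-1}^\dagger)\le C\|f_k-\Phi_k\|_2.$$

Summing over $k$ and using (9) and (11) gives $\mathbb E\operatorname{Var}_P(\hat f-U_1)\le Cn^{-\eta/10}$. Therefore $(\mathbb P_{n'}-P)\hat f-\mathbb P_{n'}\varphi$ has second moment at most $Cn^{-1-\eta/10}$. Finally,

$$\mathbb E(\mathbb P_{n'}\varphi-\mathbb P_n\varphi)^2=(1/n'-1/n)\operatorname{Var}\varphi\le Cn^{-1-\eta/10}.$$

Together with part 1, these bounds prove part 2. ∎

## Appendix E. Details of the Illustration

In this appendix, constants may also depend on $p$ and on the variation bound. Put $\eta=(4/p-1)/5$ and $b=\lceil s^\eta\rceil$. Sort the $s$ units by the score, breaking ties at random, and cut them into consecutive groups with between $b$ and $2b$ members. Assign each unit the mean outcome $\bar B_j$ of the members of its group with $D=1$, or $1/2$ if there are none. Let $T_s$ be the average of these values. Averaging over the tie-breaking makes $T_s$ symmetric and does not increase its error.

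Condition on the covariates and the grouping. Let $x_j$ be the larger of the oscillations of $\pi$ and $\mu$ in group $j$. Bounded $p$-variation gives $\sum_jx_j^p\le C$, and hence $\sum_jx_j^2\le Cs^{1-2/p}$.

Write $\phi=\mu+D(B-\mu)/\pi$. The group errors $E_j=\sum_{i\in j}(\bar B_j-\phi_i)$ are independent. If the fraction $\hat\pi_j$ of group $j$ with $D=1$ is positive, then

$$E_j=\sum_{i\in j}\Big(\frac{D_i}{\hat\pi_j}-1\Big)\mu_i+\sum_{i\in j}D_i\Big(\frac1{\hat\pi_j}-\frac1{\pi_i}\Big)(B_i-\mu_i).$$

The first sum is at most $2bx_j$ in absolute value. By exchangeability, it would have mean zero if $\pi$ were constant in the group. Making $\pi$ constant changes the law of the $D_i$ by at most $2bx_j$ in total variation, so the mean of this sum is $O(b^2x_j^2)$.

The second sum has mean zero given the $D_i$. Since $\Pr[\hat\pi_j<\epsilon/2]\le e^{-cb}$, its variance is at most $C(1+bx_j^2)$. The event $\hat\pi_j=0$ has probability at most $e^{-cb}$, and on it $|E_j|\le2b$.

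Combining these bounds gives

$$\mathbb E(T_s-\mathbb P_s\phi)^2\le Cs^{-2}\big\{b^4s^{2-4/p}+s/b+b^2s^{1-2/p}\big\}+Ce^{-cb}\le Cs^{-1-\eta}.$$

The bound does not depend on $G$. So Condition L($\eta$) holds in every subpopulation, with the efficient influence function. ∎
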